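# Power-Law Tails for Recursive Inferences in Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of T'Joens, Krak, De Bock and de Cooman bounds the expectations of functions that are generated by an affine recursion along an imprecise Markov chain. We ask how likely it is that the limit of this recursion is very large. We consider closed sets of transition matrices with a common strongly connected graph, and time-independent recursions whose limit is unbounded above and whose multipliers are non-zero, non-lattice, and contracting on average but able to expand. We prove a Kesten–Goldie theorem: the upper and the lower probability of exceeding $t$ are each asymptotic to a positive constant times a power of $t$. Both exponents are attained by homogeneous Markov chains. Such a chain attains the constant, however, only if it is optimal at every threshold. This is impossible when some cycle has a negative multiplier and the two exponents differ. If, in addition, only one matrix attains the exponent, then no single compatible process attains the constant. Neither do processes with bounded memory, even if they are chosen anew for each threshold.

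## 1 Introduction

A homogeneous Markov chain describes a random system by a single transition matrix. An *imprecise* Markov chain replaces this matrix by a set, and admits every process whose transition probabilities stay in that set, however they depend on time and history. Inferences then take the form of lower and upper bounds over all admitted processes.

T'Joens, Krak, De Bock and de Cooman [16] showed that these bounds are cheap to compute for the expectation of any function that is generated by an affine recursion. If the coefficients do not depend on time, these functions are the partial sums of
$$\tau=g(X_1)+h(X_1)g(X_2)+h(X_1)h(X_2)g(X_3)+\cdots .$$
The multiplier $h$ may be negative, in which case their algorithm couples the lower bound to the upper one. They propose to reach limits such as $\tau$ by running the recursion for a long time.

When the multipliers can expand, an expectation says little about $\tau$. In the precise theory $\tau$ is called a *perpetuity*, and it typically has a power-law tail even though $g$ and $h$ are bounded [11, 8]. This raises two questions. What are the lower and upper probability that $\tau$ exceeds a high threshold? And which processes are responsible for them?

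We answer both under assumptions A1–A4 below. These ask for a common strongly connected transition graph, contraction on average with possible expansion, an unbounded limit and a non-lattice condition. Both probabilities follow exact power laws, whose exponents are those of two homogeneous Markov chains (Theorem 1). Such a chain also has the right constant only if it is optimal at every threshold, which a cycle with a negative multiplier rules out as soon as the exponents differ (Theorem 2). If only one matrix has the right exponent, its constant cannot be improved by any fixed process, nor by any family of processes with bounded memory (Theorem 3). Hence the tail of the upper probability can be strictly heavier than the tail of every process in the model, and we show that the factor between them can be arbitrarily large.

For independent coefficients, the power law is due to Kesten [11] and Goldie [8]. Versions for one precise Markov chain were proved by de Saporta [6] and Roitershtein [15], among others. We borrow several ideas from this literature: Goldie's implicit renewal equation, the addition of a sign to the state [15], an exponential change of measure up to a passage time [4], and unboundedness as the criterion for a positive constant [2]. The closest result with an optimisation that we know is the Cramér–Lundberg limit of Hipp and Schmidli [9] for an insurer who invests optimally. For robust Markov chains, Eckstein [7] obtains large deviation bounds for empirical measures, on a logarithmic scale that does not see constants. Work on imprecise Markov chains since [16] includes sum-product algorithms [5] and the finding that bounds on hitting times and probabilities are unchanged if only homogeneous chains are admitted [13]. We know of no earlier result on the tails of $\tau$ in this model.

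All proofs are collected in the appendix.

## 2 Preliminaries

Let $\mathscr X$ be a finite state space and $\mathscr T$ a non-empty closed set of transition matrices with separately specified rows. So $\mathscr T$ consists of all matrices whose $x$-row lies in a given set $\mathscr T_x$, for every $x$. Convexity is not needed. With $p\cdot f:=\sum_yp(y)f(y)$, the upper and lower transition operators are
$$[\overline Tf](x):=\max_{p\in\mathscr T_x}p\cdot f,\qquad [\underline Tf](x):=\min_{p\in\mathscr T_x}p\cdot f .$$

A process $\mathrm P$ is *compatible* if its row $p_k:=\mathrm P(X_{k+1}=\cdot\mid X_{1:k})$ always lies in $\mathscr T_{X_k}$. We write $\mathscr P_x$ for the set of compatible processes with $X_1=x$, and
$$\overline{\mathrm P}_x(A):=\sup_{\mathrm P\in\mathscr P_x}\mathrm P(A),\qquad \underline{\mathrm P}_x(A):=\inf_{\mathrm P\in\mathscr P_x}\mathrm P(A).$$
The homogeneous chain with matrix $T$ that starts in $x$ is $\mathrm P_{T,x}$.

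We also need classes that lie between these extremes. A process in $\mathscr P_x$ has *memory $B$* if $p_k$ depends only on $(k,Z_k,X_k)$, where $Z_k\in\{1,\dots,B\}$, $Z_1$ is fixed and $Z_{k+1}$ is a function of $(k,Z_k,X_k)$. We collect these processes in $\mathscr P^B_x$. Thus $\mathscr P^1_x$ consists of all compatible Markov chains, homogeneous or not.

Fix $g,h\colon\mathscr X\to\mathbb R$ and let
$$\Pi_n:=\prod_{k=1}^nh(X_k),\qquad \tau_n:=\sum_{k=1}^n\Pi_{k-1}\,g(X_k),$$
with $\Pi_0=1$ and $\tau_0=0$. Let $\overline\Upsilon_n(x)$ and $\underline\Upsilon_n(x)$ be the upper and lower expectation of $\tau_n$ over $\mathscr P_x$, and let $h^\pm:=\max\{\pm h,0\}$. By [16, Theorem 2], $\overline\Upsilon_1=\underline\Upsilon_1=g$ and
$$\overline\Upsilon_{n+1}=g+h^+\,\overline T\,\overline\Upsilon_n-h^-\,\underline T\,\underline\Upsilon_n,\qquad \underline\Upsilon_{n+1}=g+h^+\,\underline T\,\underline\Upsilon_n-h^-\,\overline T\,\overline\Upsilon_n. \tag{1}$$
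These bounds are attained with memory 2, because an optimal process only needs to remember the sign of the running product.

## 3 Two tail indices

The *graph* of a matrix $T$ has an edge from $x$ to $y$ if $T(x,y)>0$. A *cycle* is a walk $x_{1:n+1}$ in this graph with $x_{n+1}=x_1$, possibly with repeated states. Its *multiplier* is $h(x_1)\cdots h(x_n)$. We assume the following throughout.

**A1.** All $T\in\mathscr T$ have the same graph, and it is strongly connected.

**A2.** The function $h$ has no zeros, and some cycle has a multiplier of modulus greater than 1. Moreover, $\sum_x\pi_T(x)\log|h(x)|<0$ for all $T\in\mathscr T$, where $\pi_T$ is the stationary distribution of $T$.

Let $\rho_T(s)$ be the spectral radius of the matrix with entries $|h(x)|^sT(x,y)$. The function $\log\rho_T$ is convex [12] and vanishes at 0, where its slope is $\sum_x\pi_T(x)\log|h(x)|<0$. The expanding cycle makes it tend to infinity. Hence there is a unique $\alpha_T>0$ with $\rho_T(\alpha_T)=1$, and $\rho_T-1$ changes sign there. In particular, $\alpha_T$ is continuous in $T$. We define
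$$\overline\alpha:=\min_{T\in\mathscr T}\alpha_T,\qquad \underline\alpha:=\max_{T\in\mathscr T}\alpha_T .$$
The bars refer to the probabilities that these indices will govern, so $\overline\alpha\le\underline\alpha$. We call $T$ *upper extremal* if $\alpha_T=\overline\alpha$, and *lower extremal* if $\alpha_T=\underline\alpha$. These matrices can be read off from an eigenvalue problem that is familiar from risk-sensitive control [10].

**Proposition 1.** *The index $\overline\alpha$ is the only $s>0$ for which $|h|^s\,\overline Tv=v$ has a positive solution. This solution $\overline v$ is unique up to scaling, and $T$ is upper extremal if and only if $T\overline v=\overline T\,\overline v$. The same holds for $\underline\alpha$, $\underline T$ and the lower extremal matrices, with a solution $\underline v$.*

We fix one scaling of $\overline v$ and $\underline v$. As a first use of the upper index, it tells us when algorithm (1) can be run to its limit.

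**Proposition 2.** *Under every compatible process, $\Pi_n\to0$ and $\tau:=\lim_n\tau_n$ exists almost surely. If $\overline\alpha>1$, then $\overline\Upsilon_n$ and $\underline\Upsilon_n$ converge geometrically to the upper and lower expectation of $\tau$. If $\overline\alpha<1$, then $\max(\overline\Upsilon_n-\underline\Upsilon_n)$ is either zero for all $n$ or grows exponentially.*

The last statement uses the standard width argument for linear iterations in interval arithmetic [1].

## 4 The tails of the limit

We call the recursion *signed* if some cycle has a negative multiplier. Otherwise, for a fixed initial state, the sign of $\Pi_{k-1}$ is a function of $X_k$ and can be absorbed into $g$. From now on we therefore assume that either $h>0$ or the recursion is signed. We need two more conditions.

**A3.** Some compatible process satisfies $\mathrm P(\tau>t)>0$ for all $t$.

**A4.** The logarithms of the moduli of the cycle multipliers generate a dense subgroup of $\mathbb R$.

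Condition A3 only says that there is a tail to study. It holds if $h>0$, $g\ge0$ and $g\ne0$. In the signed case, it holds unless some function $f$ satisfies $f(x)=g(x)+h(x)f(y)$ on every edge, which would make $\tau$ equal to $f(X_1)$. Condition A4 is the usual non-lattice condition.

The following picture, which is not used in the proofs, explains our results. For $\tau$ to exceed a large $t$, the product $|\Pi_n|$ must first climb to the order of $t$. This takes a number of steps of order $\log t$ and determines the exponent. During the climb, it is best to use an extremal matrix. A short final phase then decides whether the threshold is actually passed. In that phase other rows may be better, and this affects the constant. The first theorem says that a limiting constant nevertheless exists.

**Theorem 1.** *Assume A1–A3. Then $t^{\overline\alpha}\,\overline{\mathrm P}_x(\tau>t)$ and $t^{\underline\alpha}\,\underline{\mathrm P}_x(\tau>t)$ lie between positive constants for $t\ge1$. If A4 holds too, there are $\overline\kappa,\underline\kappa\in(0,\infty)$ such that, for all $x\in\mathscr X$,*
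$$\lim_{t\to\infty}t^{\overline\alpha}\,\overline{\mathrm P}_x(\tau>t)=\overline\kappa\,\overline v(x),\qquad \lim_{t\to\infty}t^{\underline\alpha}\,\underline{\mathrm P}_x(\tau>t)=\underline\kappa\,\underline v(x).$$
*In the signed case, the same limits hold for the event $\tau<-t$.*

Let $T$ be upper extremal. Applied to the set $\{T\}$, the theorem gives a constant $\kappa_T$ with $t^{\overline\alpha}\,\mathrm P_{T,x}(\tau>t)\to\kappa_T\overline v(x)$, and clearly $\kappa_T\le\overline\kappa$. For a lower extremal $T$ we define $\kappa_T\ge\underline\kappa$ in the same way, using $\underline v$.

One might hope that these are equalities. However, the final phase can reproduce the problem at any threshold, so a loss at a single threshold remains visible at infinity.

**Theorem 2.** *Assume A1–A4 and let $T$ be upper extremal. Then $\kappa_T=\overline\kappa$ if and only if*
$$\mathrm P_{T,x}(\tau>t)=\overline{\mathrm P}_x(\tau>t)\quad\text{for all }x\in\mathscr X\text{ and all }t\in\mathbb R.$$
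*The same holds for a lower extremal $T$, with $\underline\kappa$ and $\underline{\mathrm P}_x$. In the signed case, either equality of constants implies that $\tau$ has the same distribution under all processes in $\mathscr P_x$, and hence that $\overline\alpha=\underline\alpha$.*

Could a more complicated process do better than $T$? To profit from the final phase, a process must know when that phase begins. A fixed process does not know $t$, and a process with bounded memory cannot keep track of $|\Pi_n|$. Neither can afford many false starts, because each one costs a constant factor.

**Theorem 3.** *Assume A1–A4, and let $x\in\mathscr X$ and $B\in\mathbb N$.*

*(i) If $T$ is the only upper extremal matrix, then every $\mathrm P\in\mathscr P_x$ satisfies*
$$\lim_{t\to\infty}t^{\overline\alpha}\,\mathrm P(\tau>t)=\kappa_T\lim_{n\to\infty}\mathrm E_{\mathrm P}\big(|\Pi_n|^{\overline\alpha}\,\overline v(X_{n+1})\big)\le\kappa_T\overline v(x).$$
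*Moreover, $t^{\overline\alpha}\sup_{\mathrm P\in\mathscr P^B_x}\mathrm P(\tau>t)\to\kappa_T\overline v(x)$.*

*(ii) If $T$ is the only lower extremal matrix, then every $\mathrm P\in\mathscr P_x$ satisfies*
$$\liminf_{t\to\infty}t^{\underline\alpha}\,\mathrm P(\tau>t)\ge\kappa_T\underline v(x).$$
*Moreover, $t^{\underline\alpha}\inf_{\mathrm P\in\mathscr P^B_x}\mathrm P(\tau>t)\to\kappa_T\underline v(x)$.*

The first limit in (i), which may be zero, exists however $\mathrm P$ depends on its history. If $\mathscr T$ has several elements but only one is upper extremal, then $\overline\alpha<\underline\alpha$. The three theorems therefore combine as follows.

**Corollary 1.** *Assume A1–A4. Suppose that the recursion is signed, that $\mathscr T$ has more than one element, and that only one of them is upper extremal. Then, for all $x$ and $B$,*
$$\sup_{\mathrm P\in\mathscr P_x}\lim_{t\to\infty}t^{\overline\alpha}\,\mathrm P(\tau>t)=\lim_{t\to\infty}\sup_{\mathrm P\in\mathscr P^B_x}t^{\overline\alpha}\,\mathrm P(\tau>t)<\lim_{t\to\infty}\sup_{\mathrm P\in\mathscr P_x}t^{\overline\alpha}\,\mathrm P(\tau>t).$$

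## 5 Special cases

**Identical rows.** Suppose that all $\mathscr T_x$ equal one set $\mathcal K$ of positive mass functions. By Proposition 1, the two indices are the positive solutions of
$$\max_{p\in\mathcal K}p\cdot|h|^{\overline\alpha}=1\qquad\text{and}\qquad\min_{p\in\mathcal K}p\cdot|h|^{\underline\alpha}=1,$$
and we can take $\overline v=|h|^{\overline\alpha}$ and $\underline v=|h|^{\underline\alpha}$.

**Strictly convex rows.** The functions $\overline v$ and $\underline v$ are never constant, since that would force $|h|=1$. Both extremal matrices are therefore unique if every $\mathscr T_x$ is a strictly convex body inside the open probability simplex. Small Euclidean or relative entropy balls around a positive mass function are examples.

**Two states.** With two states, a row $p$ is determined by $p\cdot\overline v$, and also by $p\cdot\underline v$, so uniqueness is automatic. Under A1–A4, Corollary 1 thus applies to every signed recursion on two states as soon as there is any imprecision.

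For instance, take $g=1$, $h=(-2,\frac13)$ and rows $(q,1-q)$ with $q\in[\frac8{35},\frac25]$. Then $\overline\alpha=1$ and $\underline\alpha=2$. The upper probability decays like $1/t$, the lower one like $1/t^2$, and no compatible process is asymptotic to either.

**An arbitrarily large gap.** The gap can also occur for positive multipliers, and it has no universal bound. Take three states, $h=(2,\frac13,\frac13)$ and $g=(0,0,1)$. For small $\varepsilon>0$, let every $\mathscr T_x$ be the segment between
$$p^*=(\tfrac25,\tfrac35-\varepsilon,\varepsilon)\qquad\text{and}\qquad p'=(\tfrac14,\tfrac14,\tfrac12).$$
Then A1–A4 hold, $\overline\alpha=1$ and $\overline v=h$. The only upper extremal matrix $T$ has all rows equal to $p^*$. For index 1 and non-negative coefficients, Goldie's formula [8, Theorem 4.1] reads
$$\kappa_T=\frac{p^*\cdot g}{p^*\cdot(h\log h)}=\frac{5\varepsilon}{\log(16/3)}<3\varepsilon .$$

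Now let $t\ge2$. Use $p^*$ until $\Pi_n>t$, and $p'$ from then on. Under $p^*$, $(\Pi_n)_{n\ge1}$ is a martingale with mean $h(x)$ that tends to zero and at most doubles in each step. It therefore passes $t$ with probability at least $h(x)/(2t)$. The next state is then the third one with probability $\frac12$, in which case $\tau>t$. Hence $\overline\kappa\ge\frac14$ and $\overline\kappa/\kappa_T>1/(12\varepsilon)$.

## 6 Discussion

Three questions about the same recursion call for three kinds of process. The tail exponents are attained by homogeneous Markov chains, and the expectation bounds (1) are attained with one bit of memory. In the setting of Corollary 1, the upper tail constant requires processes that depend on the threshold and whose memory grows without bound. A sensitivity analysis over Markov chains alone then underestimates the upper probability by a factor that does not disappear as the threshold grows.

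Our assumptions exclude some cases that algorithm (1) handles, notably multipliers with zeros and sets of matrices with different graphs. The second extension may need new ideas. A process that can choose with certainty between opposite values of $g$ may be able to make every term of $\tau$ non-positive, so that the lower tail vanishes. We also leave open the speed of convergence in Theorem 1, the form of Theorem 3 when several matrices are extremal, and how fast the memory must grow with $t$ in order to attain $\overline\kappa$.

## References

1. G. Alefeld and J. Herzberger. *Introduction to Interval Computations*. Academic Press, 1983.
2. D. Buraczewski and E. Damek. A simple proof of heavy tail estimates for affine type Lipschitz recursions. *Stochastic Process. Appl.* 127, 2017.
3. G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 1960.
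4. J. F. Collamore and A. N. Vidyashankar. Tail estimates for stochastic fixed point equations via nonlinear renewal theory. *Stochastic Process. Appl.* 123, 2013. arXiv:1103.2317.
5. J. De Bock, A. Erreygers and T. Krak. Sum-product laws and efficient algorithms for imprecise Markov chains. *UAI*, PMLR 161:1476–1485, 2021.
6. B. de Saporta. Tail of the stationary solution of the stochastic equation $Y_{n+1}=a_nY_n+b_n$ with Markovian coefficients. *Stochastic Process. Appl.* 115, 2005.
7. S. Eckstein. Extended Laplace principle for empirical measures of a Markov chain. *Adv. Appl. Probab.* 51, 2019. arXiv:1709.02278.
8. C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 1991.
9. C. Hipp and H. Schmidli. Asymptotics of ruin probabilities for controlled risk processes in the small claims case. *Scand. Actuar. J.*, 2004.
10. R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Sci.* 18, 1972.
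11. H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.
12. J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.* 12, 1961.
13. T. Krak, N. T'Joens and J. De Bock. Hitting times and probabilities for imprecise Markov chains. *ISIPTA*, PMLR 103, 2019.
14. B. A. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6, 1961.
15. A. Roitershtein. One-dimensional linear recursions with Markov-dependent coefficients. *Ann. Appl. Probab.* 17, 2007. arXiv:math/0409335.
16. N. T'Joens, T. Krak, J. De Bock and G. de Cooman. A recursive algorithm for computing inferences in imprecise Markov chains. *ECSQARU*, 2019.

## Appendix A

Let $G:=\max|g|$ and $H:=\max|h|>1$, and let $\mathcal F_n$ be generated by $X_{1:n+1}$. By A1 and closedness, all transition probabilities along edges are bounded away from zero. The letters $c$, $C$ and $\gamma<1$ denote positive constants that may change from line to line. They never depend on the process, the time or the threshold.

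Given $\mathcal F_n$, the shifted process $X_{n+1}X_{n+2}\cdots$ is again compatible, and the same holds at a stopping time. Conversely, a first row and a compatible continuation from each next state can be chosen independently of each other.

We treat both bounds at once. In the *upper case*, $\mathbb P,\mathbb T,\alpha,v,\kappa$ stand for $\overline{\mathrm P},\overline T,\overline\alpha,\overline v,\overline\kappa$, and "extremal" means upper extremal. In the *lower case* they stand for the underlined symbols. For a singleton $\{T\}\subseteq\mathscr T$ the two cases coincide, so the estimates for either case apply to $\mathrm P_{T,x}$ with exponent $\alpha_T$.

Besides Perron–Frobenius theory, we use two classical results.

- *Choquet–Deny* [3]. If the support of a probability measure $\nu$ on $\mathbb R$ generates a dense subgroup, then every bounded continuous $f$ with $f=f*\nu$ is constant.
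- *Kolmogorov–Rogozin* [14]. Consider a sum of independent variables, $k$ of which each take two values at distance at least $a$, both with probability at least $q$. The sum falls in any given interval of length $\lambda$ with probability at most $C(a,q,\lambda)/\sqrt{k+1}$.

**Proof of Proposition 1.** We treat the upper case; for the lower one, reverse the inequalities. Let $A$ be an irreducible non-negative matrix and $f>0$. Pairing with the left Perron vector shows that if $Af\le f$, or if $Af\ge f$, then the spectral radius of $A$ is at most, respectively at least, 1. In either case it equals 1 exactly when $Af=f$.

Let $T$ be extremal and let $v>0$ satisfy $|h|^\alpha Tv=v$. Choose $T'\in\mathscr T$ with $T'v=\overline Tv$. Then $|h|^\alpha T'v\ge v$, whereas $\rho_{T'}(\alpha)\le1$. Hence $|h|^\alpha\,\overline Tv=v$.

Conversely, suppose that $|h|^s\,\overline Tf=f$ with $s>0$ and $f>0$. Then $\rho_T(s)\le1$ for all $T\in\mathscr T$, with equality exactly when $Tf=\overline Tf$, which happens for some $T$. So $s=\alpha$, and the extremal matrices are those with $Tf=\overline Tf$. For each of them, $f$ is the Perron vector of $|h|^\alpha T$, which gives uniqueness. ∎

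Define $M_n:=|\Pi_n|^\alpha v(X_{n+1})$. In the upper case this is a supermartingale under every compatible process. For $\mathrm P\in\mathscr P_x$, the *tilted process* $\mathrm Q$ starts in $x$ and has rows $q_k(y):=p_k(y)v(y)/(p_k\cdot v)$. Its transition probabilities along edges are at least some fixed $\delta>0$. Let
$$d_k:=\log\frac{p_k\cdot v}{[\mathbb Tv](X_k)},\qquad D_n:=\sum_{k=1}^nd_k .$$
We have $d_k\le0$ in the upper case and $d_k\ge0$ in the lower case, so $|D_n|$ is non-decreasing in both. By Proposition 1, the density of $\mathrm P$ with respect to $\mathrm Q$ on $\mathcal F_n$ is
$$\prod_{k=1}^n\frac{p_k\cdot v}{v(X_{k+1})}=\frac{e^{D_n}v(x)}{M_n}.$$
Hence, for a stopping time $N$ and an $\mathcal F_N$-measurable $Y\ge0$,
$$\mathrm E_{\mathrm P}(M_NY;N<\infty)=v(x)\,\mathrm E_{\mathrm Q}(e^{D_N}Y;N<\infty). \tag{2}$$

**Lemma 1.** *(i) For each $s\in(0,\overline\alpha)$, every compatible $\mathrm P$ satisfies $\mathrm E_{\mathrm P}|\Pi_n|^s\le C\gamma^n$, with $C$ and $\gamma$ depending on $s$.*

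*(ii) In the lower case, $\mathrm E_{\mathrm Q}\big(|\Pi_{k+n}/\Pi_k|^{-\alpha/2}\,\big|\,\mathcal F_k\big)\le C\gamma^n$.*

*Proof.* There is a state $x^\circ$ on whose successors $v$ is not constant. Otherwise $v(x)=|h(x)|^\alpha v(y)$ on every edge, so all cycle multipliers have modulus 1, contrary to A2. For $\theta\in(0,1)$, Jensen's inequality and compactness give
$$p\cdot v^\theta\le a(x)\,(p\cdot v)^\theta\quad\text{for all }p\in\mathscr T_x,$$
where $a\le1$ and $a(x^\circ)<1$.

For (i), consider the upper case and let $\theta:=s/\alpha$ and $W_n:=M_n^\theta$. Since $|h(X_n)|^\alpha\,p_n\cdot v\le v(X_n)$, we get $\mathrm E_{\mathrm P}(W_n\mid\mathcal F_{n-1})\le a(X_n)W_{n-1}$.

For (ii), let $\theta:=\frac12$ and $W_n:=M_n^{-1/2}$. Now $|h(X_n)|^\alpha\,p_n\cdot v\ge v(X_n)$, so
$$\mathrm E_{\mathrm Q}(W_n\mid\mathcal F_{n-1})=|\Pi_n|^{-\alpha/2}\,\frac{p_n\cdot v^{1/2}}{p_n\cdot v}\le a(X_n)W_{n-1}.$$

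In both cases, with $l:=|\mathscr X|$ and the relevant expectation,
$$\mathrm E(W_{n+l}\mid\mathcal F_n)\le W_n-(1-a(x^\circ))\sum_{k=n}^{n+l-1}\mathrm E(W_k;X_{k+1}=x^\circ\mid\mathcal F_n)\le\gamma W_n.$$
The last step holds because $x^\circ$ is reached in fewer than $l$ steps with probability bounded below, and the ratios $W_{k+1}/W_k$ are bounded below. Iterating proves both claims. ∎

**Proof of Proposition 2.** For $0<s\le1$ with $s<\overline\alpha$, Lemma 1(i) gives $\mathrm E_{\mathrm P}(\sum_{k\ge n}|\Pi_k|)^s\le C\gamma^n$. So $\Pi_n\to0$ and $\tau$ exists almost surely, and
$$\mathrm E_{\mathrm P}|\tau-\tau_n|^s\le C\gamma^n\quad\text{for all compatible }\mathrm P\text{ and all }n\ge0. \tag{3}$$
If $\overline\alpha>1$, take $s=1$. If $\overline\alpha<1$, take $T$ with $\rho_T(1)>1$. By (1),
$$\overline\Upsilon_{n+1}-\underline\Upsilon_{n+1}=|h|\,(\overline T\,\overline\Upsilon_n-\underline T\,\underline\Upsilon_n)\ge|h|\,T(\overline\Upsilon_n-\underline\Upsilon_n).$$
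Pairing with the left Perron vector of $|h|T$ finishes the proof. ∎

Write $\tau^{(n)}$ for $\tau$ evaluated on $X_{n+1}X_{n+2}\cdots$, so that almost surely
$$\tau=\tau_n+\Pi_n\tau^{(n)}. \tag{4}$$

**Proof of the criteria for A3.** If $h>0$, $g\ge0$ and $g\ne0$, follow an expanding cycle many times and then visit a state where $g>0$.

In the signed case, fix $T\in\mathscr T$. If $\tau$ is almost surely a constant $f(y)$ under each $\mathrm P_{T,y}$, then $f(x)=g(x)+h(x)f(y)$ on every edge. Otherwise, its support under some $\mathrm P_{T,y}$ has at least two points. There are cycles through $y$ whose multipliers have arbitrarily large modulus, so (4) shows that this support is unbounded. A cycle through $y$ with a negative multiplier then makes it unbounded on both sides. ∎

For $u\ge1$, let
$$N_u:=\inf\{n:|\Pi_n|>u\},\qquad \Sigma_u:=\sum_{0\le n<N_u}|\Pi_n| .$$
If $N_u<\infty$, then $u<|\Pi_{N_u}|\le Hu$ and $|\tau_{N_u}|\le G\Sigma_u$. If $N_u=\infty$, then $|\tau|\le G\Sigma_u$.

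**Lemma 2.** *There is a $K_0$ such that, for all compatible $\mathrm P$, all $u\ge1$ and all $K\ge K_0$,*
$$\mathrm P(N_u<\infty)\le Cu^{-\overline\alpha},\qquad \mathrm P(\Sigma_u>Ku)\le Ce^{-cK}u^{-\overline\alpha}.$$

*Proof.* We work in the upper case. The first bound is the maximal inequality for the supermartingale $M_n$.

For $\lambda>0$, let $V_\lambda$ be the number of $n\ge0$ with $|\Pi_n|>\lambda$. We claim that
$$\mathrm P(V_\lambda>m)\le C\gamma^m\lambda^{-\alpha}\quad\text{for all }m\ge0 .$$
For $\lambda\le1$, the event requires $|\Pi_n|>\lambda$ for some $n\ge\lfloor m\rfloor$. The claim then follows from Lemma 1(i) with $s=\alpha/2$, Markov's inequality and $\lambda^{-\alpha/2}\le\lambda^{-\alpha}$. For $\lambda>1$, combine the first bound with the claim at level $1/H$, applied to the process shifted by $N_\lambda$.

Now $\Sigma_u\le u\sum_{j\ge0}2^{-j}V_{u2^{-j-1}}$ and $\sum_{j\ge0}(j+1)2^{-j}=4$. So $\Sigma_u>Ku$ forces $V_{u2^{-j-1}}>K(j+1)/4$ for some $j$. This has probability at most
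$$Cu^{-\alpha}\sum_{j\ge0}\big(2^\alpha\gamma^{K/4}\big)^{j+1}.$$
It remains to choose $K_0$ with $2^\alpha\gamma^{K_0/4}\le\frac12$. ∎

**Lemma 3.** *In the lower case, $\mathrm Q(N_u<\infty)=1$ and $\mathrm E_{\mathrm Q}|\tau_{N_u}|\le Cu$. Consequently, there is a $K_1$ such that the event $\Gamma_u:=\{N_u<\infty,\ |\tau_{N_u}|\le K_1u\}$ satisfies $\mathrm P(\Gamma_u)\ge cu^{-\underline\alpha}$ for all compatible $\mathrm P$ and all $u\ge1$.*

*Proof.* By Lemma 1(ii), $|\Pi_n|\to\infty$ almost surely under $\mathrm Q$. Apply the same lemma at the first visit of $|\Pi_n|$ to an interval $(\lambda,2\lambda]$. It shows that the expected number of visits to this interval is at most $\sum_nC2^{\alpha/2}\gamma^n$. Summing over $\lambda=u2^{-j-1}$ with weights $2\lambda$ gives $\mathrm E_{\mathrm Q}\Sigma_u\le Cu$.

Hence $\mathrm Q(\Gamma_u)\ge\frac12$ for a suitable $K_1$. Now use (2), together with $D_{N_u}\ge0$ and $M_{N_u}\le Cu^\alpha$. ∎

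Let $\mathscr S:=\{-1,1\}$ in the signed case and $\mathscr S:=\{1\}$ if $h>0$. On $\mathscr Y:=\mathscr X\times\mathscr S$, draw an edge from $(x,\sigma)$ to $(y,\sigma\operatorname{sgn}h(x))$ whenever there is an edge from $x$ to $y$. This graph is strongly connected, because in the signed case a detour around a negative cycle changes the final sign.

**Lemma 4.** *Assume A3. For all $i=(x,\sigma)$ and $j$ in $\mathscr Y$ and all $K$, there is a walk from $i$ to $j$, of some length $n$, along which $\sigma\tau_n>K$ and $|\Pi_n|\le1$. Consequently, $\underline{\mathrm P}_x(\sigma\tau>K)>0$.*

*Proof.* By A3 and Proposition 2, there is a state $x^*$ from which there are walks with $\tau_n$ arbitrarily large and, at the same time, $|\Pi_n|$ arbitrarily small. Precede such a walk by a fixed walk from $i$ to $(x^*,1)$, and follow it by a shortest walk to $j$. The two added pieces come from a finite collection, so the first claim follows.

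By (3), there is an $R$ with $\mathrm P(|\tau|\le R)\ge\frac12$ for all compatible $\mathrm P$. Take a walk from $i$ with $\sigma\tau_n>K+R$ and $|\Pi_n|\le1$. Its probability is bounded below over $\mathscr P_x$, so the second claim follows from (4). ∎

In particular, A3 passes to every singleton $\{T\}\subseteq\mathscr T$.

**Proof of Theorem 1.** For $i=(x,\sigma)\in\mathscr Y$ and $t\in\mathbb R$, let $F(i,t):=\mathbb P_x(\sigma\tau>t)$.

*Step 1: the order of magnitude.* For large $t$, Lemma 2 with $u=t/(GK_0)$ gives $\mathrm P(|\tau|>t)\le Ct^{-\overline\alpha}$ for all compatible $\mathrm P$.

For the reverse bound, let $t\ge1$ and $N:=N_t$. On $\Gamma_t$, (4) gives $\sigma\tau>t$ as soon as $\sigma\operatorname{sgn}(\Pi_N)\tau^{(N)}>K_1+1$. Lemmas 3 and 4 therefore give $\mathrm P(\sigma\tau>t)\ge ct^{-\underline\alpha}$ for all compatible $\mathrm P$.

Applied to a singleton, these two bounds show that $\mathrm P_{T,x}(\sigma\tau>t)$ is of order $t^{-\alpha_T}$. Taking $T$ extremal, we obtain $c\le t^\alpha F(i,t)\le C$ for $t\ge1$ in both cases.

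*Step 2: a renewal equation.* Conditioning on $X_2$ gives
$$F(x,\sigma,t)=[\mathbb TF(\cdot,\sigma',t')](x),\qquad\text{where }\sigma':=\sigma\operatorname{sgn}h(x),\quad t':=\frac{t-\sigma g(x)}{|h(x)|}. \tag{5}$$
Fix an extremal $T$. For an edge from $i=(x,\sigma)$ to $j=(y,\sigma')$, let
$$A(i,j):=|h(x)|^\alpha\,T(x,y)\,v(y)/v(x),$$
and let $A(i,j):=0$ otherwise. Then $A$ is an irreducible stochastic matrix on $\mathscr Y$. Let $\pi$ be its stationary distribution, $\ell(i):=\log|h(x)|$ and $\mu:=\pi\cdot\ell$. The $\mathscr X$-component of this chain is the tilted version of $\mathrm P_{T,x}$. Lemma 1(ii) for $\{T\}$ and Jensen's inequality give $n\mu\ge cn-C$, so $\mu>0$.

Define
$$U(i,z):=\frac{e^{\alpha z}F(i,e^z)}{v(x)},\qquad r(i,z):=U(i,z)-\sum_jA(i,j)\,U(j,z-\ell(i)).$$
By Step 1, $U$ is bounded. It is also integrable at $-\infty$. With $t=e^z$, (5) splits $r$ as $r_1+r_2$, where
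$$r_1(i,z)=\frac{t^\alpha}{v(x)}\big[\mathbb TF(\cdot,\sigma',t')-TF(\cdot,\sigma',t')\big](x),$$
$$r_2(i,z)=\frac{t^\alpha}{v(x)}\sum_yT(x,y)\Big(F(y,\sigma',t')-F\big(y,\sigma',t/|h(x)|\big)\Big).$$
The term $r_1$ contains all the non-linearity. It has a constant sign: it is non-negative in the upper case and non-positive in the lower case.

*Step 3: $r$ is integrable.* The function $f(t):=F(y,\sigma',t/|h(x)|)$ is non-increasing and $O(t^{-\alpha})$. The corresponding difference in $r_2$ has modulus at most $f(t-G)-f(t+G)$, and
$$\int_{2^k}^{2^{k+1}}t^{\alpha-1}\big(f(t-G)-f(t+G)\big)\,dt\le C\,2^{k(\alpha-1)}\cdot2G\,f(2^k-G)=O(2^{-k}).$$
Since $dz=dt/t$ and $t^{\alpha-1}$ is integrable at 0, $r_2(i,\cdot)$ is integrable. By stationarity of $\pi$, for every $b\in\mathbb R$,
$$\sum_i\pi(i)\int_{-\infty}^br(i,z)\,dz=\sum_{i,j}\pi(i)A(i,j)\int_{b-\ell(i)}^bU(j,z)\,dz. \tag{6}$$
The right-hand side is bounded in $b$. As $r_1$ has a constant sign and $\pi>0$, each $r_1(i,\cdot)$ is integrable too. Hence both sides of (6) have a finite limit $I$ as $b\to\infty$.

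*Step 4: the limit.* Assume A4 and let $b_n\to\infty$. The functions $z\mapsto e^{-\alpha z}U(i,b_n+z)$ are non-increasing and locally uniformly bounded. By Helly's selection theorem, along a subsequence, $U(i,b_n+\cdot)$ converges pointwise for every $i$ to a bounded function $U_\infty(i,\cdot)$. Since $r$ is integrable,
$$U_\infty(i,z)=\sum_jA(i,j)\,U_\infty(j,z-\ell(i))\quad\text{for almost all }z.$$

Convolve $U_\infty$ with any continuous function of compact support. The result $\widetilde U$ is bounded and continuous, and it satisfies this equation for all $z$. Run the chain $A$ from $i$ and stop at its first return. Optional stopping gives $\widetilde U(i,\cdot)=\widetilde U(i,\cdot)*\nu$, where $\nu$ is the distribution of the sum of $\ell$ over the excursion.

The group generated by the support of $\nu$ contains the $\ell$-sum of every cycle of $\mathscr Y$ through $i$. Take such a cycle that visits all states. Inserting any cycle of $\mathscr X$ twice gives another one. The group therefore contains twice every number in A4, so it is dense.

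By Choquet–Deny, $\widetilde U(i,\cdot)$ is constant. By irreducibility, the constant does not depend on $i$. Thus $U_\infty$ equals a single constant almost everywhere, and then everywhere, because $e^{-\alpha z}U_\infty(i,z)$ is monotone. By (6), this constant is $I/\mu$, whatever the sequence $b_n$. Hence $U(i,z)\to\kappa:=I/\mu$ for all $i\in\mathscr Y$, and $\kappa>0$ by Step 1. ∎

**Proof of Theorem 2.** Optimality at every threshold clearly gives $\kappa_T=\kappa$. For the converse, let $F_T(x,\sigma,t):=\mathrm P_{T,x}(\sigma\tau>t)$ and $\Delta:=|F-F_T|$. The function $F_T$ satisfies (5) with $T$ in place of $\mathbb T$. In both cases, subtraction gives
$$\Delta(x,\sigma,t)\ge\sum_yT(x,y)\,\Delta(y,\sigma',t').$$
So, under $\mathrm P_{T,x}$,
$$\Delta\Big(X_{n+1},\ \sigma\operatorname{sgn}\Pi_n,\ \frac{t-\sigma\tau_n}{|\Pi_n|}\Big)\quad\text{is a non-negative supermartingale.} \tag{7}$$

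Suppose that $\Delta(j,t_0)>0$ for some $j\in\mathscr Y$ and $t_0\in\mathbb R$. Then some compatible process does strictly better than $T$ at $t_0$. The tail functions of both processes are right-continuous, so $\Delta(j,\cdot)>0$ on a non-degenerate interval $J\subseteq[-R,R]$.

For any $i=(x,\sigma)$, Lemma 4 provides a walk to $j$ with $\sigma\tau_n>K_1+1+R$ and $|\Pi_n|\le1$. Here $K_1$ is the constant of Lemma 3 for $\{T\}$. By (7), $\Delta(i,\cdot)>0$ on $\sigma\tau_n+|\Pi_n|J$, which lies to the right of $K_1+1$. Hence there is a $K_2$ such that
$$\int_{K_1+1}^{K_2}\Delta(i,z)\,dz\ge c\quad\text{for all }i\in\mathscr Y.$$

Let $N:=N_u$ and $K_3:=K_1+HK_2$. On $\Gamma_u$, the map $z\mapsto\tau_N+|\Pi_N|z$ sends $[K_1+1,K_2]$ into $[u,K_3u]$ and has slope at least $u$. Stop (7) at $N$, integrate over $t$, and use Lemma 3 for $\{T\}$:
$$\int_u^{K_3u}\Delta(x,1,t)\,dt\ge c\,u\,\mathrm P_{T,x}(\Gamma_u)\ge c\,u^{1-\alpha}.$$
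If $\kappa_T=\kappa$, the left-hand side is $o(u^{1-\alpha})$, a contradiction. So $\kappa_T=\kappa$ implies that $\Delta=0$ on all of $\mathscr Y\times\mathbb R$.

In the signed case this covers both signs. In the upper case, every $\mathrm P\in\mathscr P_x$ then satisfies $\mathrm P(\tau>t)\le\mathrm P_{T,x}(\tau>t)$ and $\mathrm P(\tau<t)\le\mathrm P_{T,x}(\tau<t)$ for all $t$. In the lower case both inequalities are reversed. Either way, the two distribution functions agree at their common continuity points, so the distributions coincide. Theorem 1 then gives $\overline\alpha=\underline\alpha$. ∎

For Theorem 3, we first show that bounded memory cannot confine the running product.

**Lemma 5.** *Fix $B$. As $n\to\infty$, $\mathrm Q(\log|\Pi_n|\in J)\to0$, uniformly over $\mathrm P\in\mathscr P^B_x$ and over intervals $J$ of length $\log H$.*

*Proof.* There is an expanding cycle by A2, and a contracting one because $\Pi_n\to0$. By strong connectivity and repetition, there is an $l$ such that every state lies on an expanding and a contracting cycle, both of length $l$.

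Let $b:=Bl$ and $\xi_k:=(Z_{kb+1},X_{kb+1})$. Under $\mathrm Q$, the pairs $(Z_k,X_k)$ form a Markov chain. Given the whole sequence $(\xi_k)$, the blocks $X_{kb+1:(k+1)b}$ are therefore independent.

From $\xi_k$, consider the $B+1$ continuations that follow the expanding cycle $a$ times and then the contracting one $B-a$ times, for $0\le a\le B$. Each has probability at least $\delta^b$, and their sums of $\log|h|$ are separated by a fixed positive distance. They all end in the same state, so two of them lead to the same value of $\xi_{k+1}$. Fix one such value for each $k$ and $\xi_k$, and call the block *loose* if $\xi_{k+1}$ takes it.

Given the past, each block is loose with probability at least $\delta^b$. So the number of loose blocks completed by time $n$ tends to infinity in probability, uniformly in $\mathrm P$. Given $(\xi_k)$, the sum over a loose block takes two separated values with probability at least $\delta^b$ each. The Kolmogorov–Rogozin inequality, applied conditionally, proves the claim. ∎

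Given $m\in\mathbb N$ and $\eta>0$, call a time $n$ *bad* if the history $X_{1:n+1}$ has a continuation in the graph along which $|d_k|>\eta$ for some $k$ with $n<k\le n+m$. This event belongs to $\mathcal F_n$.

**Lemma 6.** *Fix $m$, $\eta$, $L$ and $B$. In both cases,*
$$\mathrm Q\big(N_u<\infty,\ N_u\text{ is bad},\ |D_{N_u}|\le L\big)\to0\quad\text{as }u\to\infty.$$
*This holds for each $\mathrm P\in\mathscr P_x$, and uniformly over $\mathrm P\in\mathscr P^B_x$.*

*Proof.* Let $\beta$ be the number of bad times $n$ with $|D_n|\le L$. At a bad time, the conditional probability of $|D_{n+m}|>|D_n|+\eta$ is at least $\delta^m$. On any path, each residue class modulo $m$ contains at most $1+L/\eta$ times $n$ at which $|D_n|\le L$ and this increase occurs. Hence
$$\mathrm E_{\mathrm Q}\beta\le\bar\beta:=\delta^{-m}m(1+L/\eta).$$
Let $n_0:=\lfloor\log u/\log H\rfloor$, so that $N_u>n_0$. Since $\beta$ is finite almost surely and $n_0\to\infty$, the claim for a fixed $\mathrm P$ follows.

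Now let $\mathrm P\in\mathscr P^B_x$, and let $n_1<n_2<\cdots$ be the bad times after $n_0$. On the event in the lemma, all bad times up to $N_u$ are counted by $\beta$. For any $k$, its probability is therefore at most
$$\bar\beta/k+\sum_{a=1}^k\mathrm Q(N_u=n_a<\infty).$$

Whether $n$ is bad depends only on $(n,Z_{n+1},X_{n+1})$. Given $(Z_{n_0+1},X_{n_0+1})$, the time $n_a$ and the ratio $\Pi_{n_a}/\Pi_{n_0}$ are thus independent of $\Pi_{n_0}$. Once that ratio is fixed, $N_u=n_a$ forces $\log|\Pi_{n_0}|$ into an interval of length $\log H$. Summing over the values of $(Z_{n_0+1},X_{n_0+1})$ gives
$$\mathrm Q(N_u=n_a<\infty)\le B\,|\mathscr X|\,\sup_J\mathrm Q(\log|\Pi_{n_0}|\in J),$$
where $J$ ranges over such intervals. By Lemma 5, this tends to zero uniformly. Let first $u$ and then $k$ tend to infinity. ∎

**Proof of Theorem 3.** Fix $\varepsilon\in(0,\frac12)$, and then a number $R$ that is large in terms of $\varepsilon$. In this proof, $c$ and $C$ depend on neither. For $t\ge R$, let
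$$N:=N_{t/R},\qquad \Gamma:=\{N<\infty,\ |\tau_N|\le\varepsilon t\},\qquad Y:=\frac{t^\alpha\,\mathrm P(\tau>t\mid\mathcal F_N)}{M_N}\ \text{ on }\{N<\infty\}.$$
Then $Y\le R^\alpha/\min v$. The terms $o(1)$ below refer to $t\to\infty$. They tend to zero for each fixed $\mathrm P$, and uniformly over $\mathscr P^B_x$.

*Step 1: the final phase.* On $\Gamma$, let $y:=X_{N+1}$ and $\sigma:=\operatorname{sgn}\Pi_N$, and let $\mathrm P'\in\mathscr P_y$ be the shifted process. The rescaled threshold $z:=(t-\tau_N)/|\Pi_N|$ lies in $[R/(2H),2R]$, and (4) gives
$$Y=\Big(1-\frac{\tau_N}t\Big)^{-\alpha}\,\frac{z^\alpha\,\mathrm P'(\sigma\tau>z)}{v(y)}. \tag{8}$$
By Lemma 4, $Y\ge Y_0$ on $\Gamma$, for a constant $Y_0>0$ that depends on $R$.

By Theorem 1 for $\{T\}$, we can take $R$ so large that $z^\alpha F_T(y,\sigma,z\pm2)/v(y)$ is within $\varepsilon$ of $\kappa_T$ for all $z\ge R/(2H)$ and all $(y,\sigma)\in\mathscr Y$. Let $\zeta:=\varepsilon R^{-\alpha}$. By (3), there is an $m$ such that $|\tau-\tau_m|>1$ has probability at most $\zeta$ under every compatible process.

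Since $T$ is the only extremal matrix, $T(x',\cdot)$ is the only row $p\in\mathscr T_{x'}$ with $p\cdot v=[\mathbb Tv](x')$, for every state $x'$. By compactness, rows with $|d_k|\le\eta$ approach those of $T$ uniformly as $\eta\to0$. We can therefore choose $\eta$ such that, whenever $N$ is not bad, the distributions of $\tau_m$ under $\mathrm P'$ and $\mathrm P_{T,y}$ differ by at most $\zeta$ on every event. In that case,
$$F_T(y,\sigma,z+2)-3\zeta\le\mathrm P'(\sigma\tau>z)\le F_T(y,\sigma,z-2)+3\zeta .$$
Together with (8), this gives
$$|Y-\kappa_T|\le C\varepsilon\quad\text{on }\Gamma\cap\{N\text{ is not bad}\}. \tag{9}$$

*Step 2: the upper case.* Outside $\Gamma$, each of the events $\tau>t$ and $N<\infty$ implies that $\Sigma_{t/R}>\varepsilon t/G$. For large $R$, Lemma 2 with $K=\varepsilon R/G$ therefore gives
$$t^\alpha\,\mathrm P(\tau>t,\ \Gamma^c)+\mathrm E_{\mathrm P}(M_N;N<\infty,\ \Gamma^c)\le CR^\alpha e^{-c\varepsilon R}\le\varepsilon .$$
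By (2), the inequality $D_N\le0$ and Lemma 6, for every $L$,
$$\mathrm E_{\mathrm P}(M_N;N<\infty,\ N\text{ is bad})\le v(x)\big(e^{-L}+o(1)\big).$$
So this expectation is itself $o(1)$.

We have $t^\alpha\,\mathrm P(\tau>t,\Gamma)=\mathrm E_{\mathrm P}(M_NY;\Gamma)$. Moreover, $Y$ is bounded, and $\mathrm E_{\mathrm P}(M_N;N<\infty)\le v(x)$ by optional stopping. With (9), it follows that
$$\big|t^\alpha\,\mathrm P(\tau>t)-\kappa_T\,\mathrm E_{\mathrm P}(M_N;N<\infty)\big|\le C\varepsilon+o(1). \tag{10}$$
In particular, $t^\alpha\,\mathrm P(\tau>t)\le\kappa_Tv(x)+C\varepsilon+o(1)$ uniformly over $\mathscr P^B_x$. Since $\varepsilon$ is arbitrary and $\mathrm P_{T,x}\in\mathscr P^B_x$, the second claim of (i) follows.

For the first claim, fix $\mathrm P$. The sequence $\mathrm E_{\mathrm P}M_n$ is non-increasing, with a limit $w\le v(x)$. For each $n$ we have $N\ge n$ once $t$ is large, and then $\mathrm E_{\mathrm P}(M_N;N<\infty)\le\mathrm E_{\mathrm P}M_n$. On the other hand, $\mathrm E_{\mathrm P}M_{N\wedge n}\ge\mathrm E_{\mathrm P}M_n\ge w$. The stopped process is bounded and $M_n\to0$ almost surely, so $\mathrm E_{\mathrm P}(M_N;N<\infty)\ge w$. This expectation therefore tends to $w$ as $t\to\infty$, and (10) gives $t^\alpha\,\mathrm P(\tau>t)\to\kappa_Tw$.

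*Step 3: the lower case.* By (2),
$$t^\alpha\,\mathrm P(\tau>t)\ge v(x)\,\mathrm E_{\mathrm Q}(e^{D_N}Y;\Gamma).$$
Lemma 3 and Markov's inequality give $\mathrm Q(\Gamma^c)\le C/(\varepsilon R)\le\varepsilon$ for large $R$. Choose $L$ with $e^LY_0\ge\kappa_T$. Since $D_N\ge0$, (9) shows that $e^{D_N}Y\ge\kappa_T-C\varepsilon$ on $\Gamma$, unless $N$ is bad and $D_N\le L$. By Lemma 6, that exception has $\mathrm Q$-probability $o(1)$. Hence, for small $\varepsilon$,
$$t^\alpha\,\mathrm P(\tau>t)\ge v(x)\,(\kappa_T-C\varepsilon)\big(1-\varepsilon-o(1)\big),$$
for each $\mathrm P\in\mathscr P_x$ and uniformly over $\mathscr P^B_x$. Since $\varepsilon$ is arbitrary and $\mathrm P_{T,x}\in\mathscr P^B_x$, both claims of (ii) follow. ∎
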